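# A Short Proof That the Shifted Top-K Influence Objective Is Weakly Submodular

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Top-$K$ influence maximization scores a seed set $S$ by $F_K(S)$, the sum of the $K$ largest weighted infection probabilities outside $S$. The main theorem of Chakraborty, Ranu, Mantri and De (WSDM 2023) states that $F_K(S)+\rho|S|$ is weakly submodular, with two explicit lower bounds on the ratio. It assumes that the infection probabilities are monotone, submodular and bounded away from 0 and 1, and that $\rho$ exceeds every node weight. We give a short exchange argument that yields a single, stronger bound and does not need the probabilities to stay away from 0 or 1. It implies their theorem as printed when the weights are at most 1, a normalization that their proof uses without stating it. For larger weights, we recover their first bound unchanged and their second with a missing weight factor restored. A counterexample shows that the printed second bound can fail for such weights.

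## CCS CONCEPTS

• **Mathematics of computing** → **Submodular optimization and polymatroids**; • **Information systems** → Social networks.

## KEYWORDS

top-$K$ influence, submodularity ratio, diminishing returns, exchange argument

## 1 INTRODUCTION

Influence maximization asks which few users of a network should start a campaign so that it spreads widely. In the standard diffusion models, the expected spread is monotone and submodular, so greedy selection has a constant-factor guarantee [6]. Chakraborty et al. [1] study campaigns that can use only $K$ responses. Their objective $F_K$ can lose both properties. Their main result [1, Theorem 4] bounds the submodularity ratio [3] of the shifted objective $H_K(S)=F_K(S)+\rho|S|$, which makes the distorted greedy algorithms of Harshaw et al. [5] applicable.

The only proof of this result that we know is the original one [1, Appendices A.2 and A.3]. It introduces seed-dependent node weights and rewrites $H_K$ as a top-$(K+|S|)$ sum. It then follows four optimal target sets and splits a marginal gain over their intersections and differences. Monotonicity and the bound for small $K$ each receive a separate argument.

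We keep one feature of that proof: we bound a marginal gain from above at a large seed set and from below at a small one. The ratio of such gains is the diminishing-returns ratio, which is known to bound the submodularity ratio from below [7]. Our other ingredients also have precedents. Additive relaxations of submodularity are studied in [2]. El Halabi and Jegelka [4, Proposition 1] absorb violations of diminishing returns by adding a suitable function, which may be modular. Holding an inner optimizer fixed to estimate a marginal gain is a standard device, used for example in [8].

### 1.1 Our contributions

**One short argument.** We write $H_K$ as the maximum of a *fixed* family of monotone submodular functions, which makes monotonicity immediate. We then compare two members of the family by swapping target nodes. One swap bounds the marginal gain from below, and at most $\min\{K,|V|-K\}$ swaps bound the failure of diminishing returns. The proof (Appendix A.2) uses only the definitions.

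**A stronger conclusion.** We assume only monotone submodular infection probabilities and nonnegative weights below $\rho$. The resulting bound strictly improves both bounds of [1] when the weights are at most 1. For arbitrary positive weights, it improves the first bound and the corrected second bound.

**A necessary correction.** The second bound of [1], read literally, is false for large weights, and we give an independent cascade counterexample. This is the only part of the printed theorem that we do not recover.

## 2 PRELIMINARIES

This section fixes the model and states the result to be proved.

### 2.1 Information diffusion

Let $V$ be a set of $n$ nodes, and let $p(u;S)\in[0,1]$ be the probability that the seed set $S$ eventually infects $u$. In particular, $p(u;S)=1$ for $u\in S$. For a set function $f$, we write $S+v=S\cup\{v\}$, $f(v\mid S)=f(S+v)-f(S)$ and $f(R\mid S)=f(S\cup R)-f(S)$.

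**Definition 1.** *A function $f:2^V\to\mathbb R$ is monotone if all its gains $f(v\mid S)$ are nonnegative. It is submodular if $f(v\mid S)\ge f(v\mid T)$ whenever $S\subseteq T$ and $v\notin T$. A monotone $f$ is $\gamma$-weakly submodular if*

$$\sum_{v\in R}f(v\mid S)\ \ge\ \gamma\, f(R\mid S)\qquad\text{for all disjoint } R,S\subseteq V .$$

*The largest such $\gamma\le 1$ is its submodularity ratio.*

In the independent cascade (IC) model, each directed edge is live independently with a given probability. A node is infected if a live path reaches it from $S$. Thus $p(u;S)$ is the probability that $S$ meets a certain random set, and is monotone and submodular in $S$ [6].

### 2.2 Top-K influence

Fix an integer $1\le K\le n$, node weights $q_u\ge0$ and a constant $\rho>0$. Call $w_u(S)=q_u\,p(u;S)$ the *score* of $u$, and put $\bar q=\max_u q_u$. Following [1], define

$$F_K(S)=\max_{I\subseteq V\setminus S,\ |I|\le K}\ \sum_{u\in I}w_u(S),\qquad H_K(S)=F_K(S)+\rho|S|. \tag{1}$$

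### 2.3 Our goal

Theorem 4 of [1] assumes that each $p(u;\cdot)$ is monotone and submodular, and that

$$0<q_{\min}<q_u<q_{\max}<\rho,\qquad 0<p_{\min}<p(u;S)<p_{\max}<1\quad(u\notin S). \tag{2}$$

It asserts that $H_K$ is $\gamma$-weakly submodular for some $\gamma>\max\{\gamma_1,\gamma_2\}$, where

$$\gamma_1=\frac{q_{\min}p_{\min}}{\rho(p_{\min}+1)-q_{\min}+2(n-K)\rho\,p_{\max}},\qquad \gamma_2=\frac{q_{\min}p_{\min}}{\rho+Kp_{\max}}. \tag{3}$$

We have made $q_{\min}>0$ explicit. For $q_{\min}=0$ the assertion is just $\gamma>0$, which Theorem 3 below also gives.

In the IC model, $p(u;\emptyset)=0$, so (2) can hold only for nonempty $S$. We cover both readings of the hypothesis: either (2) holds for every $S$, or it holds for every nonempty $S$ and $p(u;\emptyset)=0$ for all $u$.

## 3 CHARACTERIZATION OF $H_K$

We first settle the role of the weights, then state our bound, and finally derive (3) from it. All proofs are in Appendix A.

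### 3.1 The scale of the weights

The derivation of $\gamma_2$ in [1, Eq. (26)] bounds a gain of $F_K$ by $Kp_{\max}$. This presumes $\bar q\le1$, since in general the bound is $K\bar q\,p_{\max}$. The omission affects the statement as well as the proof.

**Proposition 2.** *For every $K\ge1$, there is an IC instance with $2K+3$ nodes, all of weight $K$, that satisfies (2) for nonempty $S$, has $\gamma_2>1/60$, and for which $H_K$ has submodularity ratio at most $32/(K+32)$. Hence the bound $\gamma_2$ fails on it for $K\ge2000$. The same conclusions hold for a monotone submodular model that satisfies (2) for every $S$.*

### 3.2 A single bound for every capacity

**The cost of a swap.** Our bound depends on two quantities:

$$r=\min\{K,\,n-K\},\qquad \delta=\max_{S\subsetneq V}\ \max_{u,u'\notin S}\ \big(w_u(S)-w_{u'}(S)\big). \tag{4}$$

Any two $K$-subsets of $V$ differ by at most $r$ swaps. Swapping one non-seed node for another changes a sum of scores by at most $\delta$. Note that $0\le\delta\le\bar q$.

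**Theorem 3.** *Suppose that each $p(u;\cdot)$ is monotone and submodular, and that $0\le q_u<\rho$ for all $u$. Then $H_K$ is monotone, and for all $S\subseteq T$ and $v\notin T$,*

$$H_K(v\mid S)\ \ge\ \gamma_0\,H_K(v\mid T),\qquad\text{where}\quad \gamma_0=\frac{\rho-\delta}{\rho-\delta+r\delta}\in(0,1]. \tag{5}$$

*In particular, $H_K$ is $\gamma_0$-weakly submodular.*

The order of the dependence on $r$ cannot be improved in general. The instances constructed for Proposition 2 have $r=K$ and $\delta\le\rho/2$, so their submodularity ratio lies between $1/(r+1)$ and $32/(r+32)$.

**Recovering the original bounds.** Only a comparison of denominators remains.

**Corollary 4.** *Suppose that each $p(u;\cdot)$ is monotone and submodular, and that (2) holds under either reading. Then $H_K$ is $\gamma_0$-weakly submodular, with*

$$\gamma_0\ \ge\ \frac{q_{\min}p_{\min}}{q_{\min}p_{\min}+r\,\bar q\,p_{\max}}\ >\ \max\left\{\gamma_1,\ \frac{q_{\min}p_{\min}}{\rho+K\bar q\,p_{\max}}\right\}. \tag{6}$$

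*If $\bar q\le1$, then $\gamma_0>\max\{\gamma_1,\gamma_2\}$, which is the conclusion of [1, Theorem 4].*

## 4 CONCLUSION

When the infection probabilities are monotone and submodular and $\rho$ exceeds every weight, $H_K$ is a maximum of monotone submodular functions indexed by target sets. Counting swaps between two target sets bounds its submodularity ratio. The two regimes in [1] correspond to the two obvious bounds on that count, $K$ and $n-K$.

## A PROOF OF TECHNICAL RESULTS

### A.1 Proof of Proposition 2

This example is not used in the other two proofs.

*Proof.* Let $V$ consist of three nodes $s,x,y$ and two further disjoint sets $X,Y$ of $K$ nodes each. Add an edge of probability $5/8$ from $s$ to each node of $X$. Add edges of probability $1/2$:

- from $s$ to $x$ and to $y$;
- from each of $x,y$ to each node of $Y$;
- from every node other than $s$ to $s$.

Set $q_u=K$, $q_{\min}=K/2$, $q_{\max}=3K/2$ and $\rho=2K$.

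Every node reaches every other by a path of at most three edges, so $p(u;S)\ge1/8$ for nonempty $S$. With positive probability no edge is live, so $p(u;S)<1$ for $u\notin S$. Hence (2) holds for nonempty $S$, with $p_{\min}=1/10$ and some $p_{\max}<1$. Moreover,

$$\gamma_2=\frac{K/20}{2K+Kp_{\max}}>\frac1{60}.$$

When $s$ is a seed, the edges into $s$ are irrelevant, and the infection probabilities are as follows.

| Seed set | Node of $X$ | Node of $Y$ | Unseeded $x$ or $y$ | $F_K$ |
|---|---|---|---|---|
| $\{s\}$ | $5/8$ | $7/16$ | $1/2$ | $5K^2/8$ |
| $\{s,x\}$ or $\{s,y\}$ | $5/8$ | $5/8$ | $1/2$ | $5K^2/8$ |
| $\{s,x,y\}$ | $5/8$ | $3/4$ | none | $3K^2/4$ |

Therefore

$$\frac{H_K(x\mid\{s\})+H_K(y\mid\{s\})}{H_K(\{x,y\}\mid\{s\})}=\frac{4K}{4K+K^2/8}=\frac{32}{K+32},$$

which is less than $1/60$ for $K\ge2000$.

For the last assertion, let $s$ also become active spontaneously with probability $1/2$. The new probabilities $p'(u;S)=\frac12\,[p(u;S)+p(u;S+s)]$ are monotone and submodular. They lie in $[7/32,1)$ for every $S$ and $u\notin S$, so (2) holds for every $S$, with $p_{\min}=1/10$ and some $p_{\max}<1$. The table is unchanged. ∎

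### A.2 Proof of Theorem 3

*Proof.* Write $H=H_K$. For $I\subseteq V$, define

$$L_I(A)=\rho|A|+\sum_{u\in I\setminus A}w_u(A)=\sum_{u\in I}w_u(A)+\sum_{u\in A}\big(\rho-q_u\mathbf 1[u\in I]\big). \tag{7}$$

The two expressions agree because $w_u(A)=q_u$ for $u\in A$. The first shows that $H=\max_{|I|\le K}L_I$. The second shows that each $L_I$ is monotone and submodular. Hence $H$ is monotone.

Fix $S\subseteq T$ and $v\notin T$. Let $J$ attain the maximum at $S$, and let $I$ attain it at $T+v$. Removing nodes of $S$ from $I$ or $J$ does not change these values, and adding nodes cannot decrease them. We may therefore take $I,J\subseteq V\setminus S$, both of size $\min\{K,n-|S|\}$. Then

$$H(v\mid T)\ \overset{(i)}{\le}\ L_I(v\mid T)\ \overset{(ii)}{\le}\ L_I(v\mid S)\ \overset{(iii)}{\le}\ H(v\mid S)+L_J(S)-L_I(S). \tag{8}$$

Here (i) uses $L_I(T+v)=H(T+v)$ and $L_I(T)\le H(T)$. Step (ii) is submodularity. Step (iii) uses $L_I(S+v)\le H(S+v)$ and $L_J(S)=H(S)$.

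If $I=J$, then (8) already gives (5). Otherwise both sets have size $K$, and at most $r$ swaps of nodes outside $S$ turn $J$ into $I$. So

$$L_J(S)-L_I(S)\le r\delta. \tag{9}$$

Also, at most one swap turns $J$ into a set $J'$ that avoids $v$: if $v\in J$, replace it by a node of $I\setminus J$. Since $v\notin J'$, seeding $v$ raises $L_{J'}$ by at least $\rho$. So

$$H(S+v)\ \ge\ L_{J'}(S+v)\ \ge\ L_{J'}(S)+\rho\ \ge\ H(S)+\rho-\delta. \tag{10}$$

Combining (8), (9) and (10) gives

$$H(v\mid T)\ \le\ H(v\mid S)+r\delta\ \le\ \Big(1+\frac{r\delta}{\rho-\delta}\Big)H(v\mid S),$$

which is (5).

Finally, let $R=\{v_1,\dots,v_m\}$ be disjoint from $S$. Apply (5) with $v=v_i$ and $T=S\cup\{v_1,\dots,v_{i-1}\}$, and sum over $i$. The right side telescopes to $\gamma_0H(R\mid S)$. ∎

### A.3 Proof of Corollary 4

*Proof.* Put $a=q_{\min}p_{\min}$. For each $S$, the scores of the non-seed nodes all lie in $[a,\bar q\,p_{\max}]$, or else $S=\emptyset$ and they all vanish. Thus $\delta\le\bar q\,p_{\max}-a$, and so $\rho-\delta>a$. It follows that

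$$\gamma_0\ \ge\ \frac{a}{a+r\delta}\ \ge\ \frac{a}{a+r\,\bar q\,p_{\max}}.$$

The last denominator is smaller than that of $\gamma_1$, because $a<\rho p_{\min}$, $q_{\min}<\rho$ and $r\bar q\le(n-K)\rho$. It is also smaller than $\rho+K\bar q\,p_{\max}$, because $a<\rho$ and $r\le K$. This proves (6). When $\bar q\le1$, the second term of the maximum in (6) is at least $\gamma_2$. ∎
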